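# ON CROSS-VALIDATION OF A BANDWIDTH FUNCTION: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Fan, Hall, Martin and Patil considered kernel density estimators with bandwidth of order $n^{-1/(2r+1)}$, multiplied by a function of location. Their main theorem states that cross-validation (after a shift), integrated squared error and mean integrated squared error almost surely agree to first order. The agreement is uniform over multipliers that obey fixed positive upper and lower bounds on a compact interval, and a fixed bound on the $r$'th derivative. The density has $r\ge2$ bounded derivatives, and the kernel is of order $r$, compactly supported and Hölder continuous with exponent $2/r$. We give a short, self-contained proof of both parts of the theorem, with a rate of convergence. It consists of one moment bound, obtained by counting, and one telescoping sum. No martingale, exponential or empirical process inequality is used.

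**KEY WORDS AND PHRASES.** Bandwidth, cross-validation, density estimation, integrated squared error, local smoothing, method of moments.

**AMS SUBJECT CLASSIFICATION.** Primary 62G07, Secondary 62G20.

**SHORT TITLE.** Local cross-validation.

## 1. Introduction

The classical justification of cross-validation is that it tracks squared error simultaneously for all candidate estimators. For bandwidths that do not vary with location, see Stone (1984), and also Marron and Härdle (1986) on the closeness of integrated squared error to its mean. In that setting it is enough to examine a number of candidates that is polynomial in sample size, and a moment of high but fixed order controls them all.

However, the candidates of Fan, Hall, Martin and Patil (1993, 1996) are functions of location, and an adequate grid of such functions is exponentially large. Those authors therefore use moments whose order grows with sample size, together with an induction over grids. We know of no other proof of their theorem. Our references to their argument are to the 1993 report, which we have not compared with the journal version.

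The purpose of this paper is to show that a fixed moment still suffices. The errors in question are sums of contributions from subintervals, and on a short subinterval a smooth function is nearly determined by a fixed number of its values. Thus only polynomially large grids are ever needed.

Our tools have familiar antecedents. Expanding a moment and counting patterns of indices is a standard device in the early work just cited. Discretizing smooth functions through local polynomials goes back to Kolmogorov and Tikhomirov (1961), and is also used by Fan et al. Telescoping over dyadic intervals is an idea from the integration theory of Young (1936); see Davie (2007) and Catellier and Gubinelli (2016) for its use with random functionals of a path. Our contribution is to apply that idea to cross-validation, and to cover all the error terms by one counting bound. Related in spirit is the work of Dalelane (2005), who treats an infinite-dimensional class of convolution kernels by a multiscale expansion and exponential inequalities. General methods for $U$-statistics and $U$-processes are developed by Nolan and Pollard (1987) and Giné, Latała and Zinn (2000). We require no result from any of these papers.

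Section 2 describes the problem and compares the two arguments. The theorem is stated in Section 3 and proved in Section 4.

## 2. Cross-validation and local smoothing

**2.1. Definition of the estimator and criterion.** Let $X,X_1,X_2,\dots$ be independent with density $f$. Fix an integer $r\ge2$ and positive constants $B_0,\dots,B_4$ with $B_2<B_3$, and put
$$h_0=B_0\,n^{-1/(2r+1)},\qquad I=[-B_1,B_1].$$
Let $G$ be the class of continuous functions $g:I\to[B_2,B_3]$ that are $r$ times differentiable in the interior of $I$, with $|g^{(r)}|\le B_4$. Given a kernel $K$, write $K_t(u)=t^{-1}K(u/t)$ and
$$\hat f_g(x)=n^{-1}\sum_{i=1}^nK_{h_0g(x)}(x-X_i),\qquad x\in I,$$
with $\hat f_g=0$ outside $I$. Define $\mathrm{ISE}(g)=\int(\hat f_g-f)^2$, $\mathrm{MISE}(g)=E\,\mathrm{ISE}(g)$, and
$$\mathrm{CV}(g)=\int\hat f_g^2-\frac2{n(n-1)}\sum_{i\ne j}1_I(X_i)\,K_{h_0g(X_i)}(X_i-X_j),$$
$$T=\int f^2+\frac2n\sum_{i=1}^n\Big\{1_I(X_i)f(X_i)-\int_If^2\Big\}.$$
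The variable $T$ does not involve $g$.

The indicators make a convention explicit. Fan et al. set $g=0$ outside $I$, and their formulae presuppose that $I$ contains the support of $f$. In that case the indicators equal 1 almost surely, and CV and $T$ are exactly theirs. Otherwise the indicator in $T$ is necessary, since omitting it adds a centred sample mean of size $n^{-1/2}$. One might instead impose the bounds on $g$ over the whole line. For compactly supported $f$ and $K$, that version is covered by taking $I$ large enough.

**2.2. The original argument.** Fan et al. split the cross-validation error into a degenerate $U$-statistic and three linear terms. They bound the first by two applications of Rosenthal's inequality, using results of Burkholder (1973) on the growth of the constants to obtain exponential tails. These are matched, inductively, against the sizes of successive grids in $G$. The linear terms are referred to an empirical process theorem of Pollard (1984). The comparison of ISE with MISE is described as similar, and its proof is omitted.

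**2.3. Modifications.** We make two changes. First, each error is left as a single double sum. The same count then handles its degenerate, linear and diagonal parts, for both assertions of the theorem.

Secondly, we maximize on each subinterval before adding over subintervals. If $I$ is cut into $2^k$ pieces, a grid for $G$ on the whole of $I$ has size exponential in $2^k$, but a grid on one piece has size polynomial in $2^k$. Refining the grid changes the contribution of a piece by a relative amount $4^{-k}$. This pays for the sum over the $2^k$ pieces, and leaves a factor $2^{-k}$ to pay for the maximum.

## 3. Uniform approximation of integrated squared error

We assume of the kernel that
$$\begin{gathered}K\text{ has compact support and is Hölder continuous with exponent }2/r,\\ \int K=1,\qquad\int u^jK(u)\,du=0\quad(1\le j\le r-1),\end{gathered}\tag{3.1}$$
and of the density that
$$f\text{ is bounded and has }r\text{ bounded derivatives on the real line.}\tag{3.2}$$
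These are implied by conditions (3.5) and (3.6) of Fan et al., who also ask that $f$ have compact support and that the $r$'th moment of $K$ be nonzero.

**THEOREM.** *Let $G$ and $h_0$ be as in Section 2.1, and suppose (3.1) and (3.2) hold. Then for each $\epsilon>0$, almost surely as $n\to\infty$,*
$$\sup_{g\in G}|\mathrm{CV}(g)+T-\mathrm{ISE}(g)|=O(n^{\epsilon-1}h_0^{-1/2})\tag{3.3}$$
*and*
$$\sup_{g\in G}|\mathrm{ISE}(g)-\mathrm{MISE}(g)|=O(n^{\epsilon-1}h_0^{-1/2}).\tag{3.4}$$
*In particular, both suprema are almost surely $o\{(nh_0)^{-1}\}$.*

The last assertion, obtained by taking $\epsilon<1/(4r+2)$, is the theorem of Fan et al.

The proof gives two extensions without further work. The exponent $2/r$ may be replaced by any $\delta\in(1/r,1]$: in Step (iv) below, replace $4^{-k}$ by $2^{-kr\delta}$ and take $p>(2r^2+1)/(r\delta-1)$. Also, the functions $g$ may be allowed to jump at finitely many fixed points. Their smoothness is used only in Step (iv), which may be applied to each piece separately.

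The second extension corrects a remark at the end of Section 5 of the 1993 report, according to which a term $D_2$ causes the theorem to fail for step functions. In the notation used there, that term enters only through $D_2-D_3$. By Fubini's theorem this difference equals $-n^{-1}\sum\{f(X_i)-\int f^2\}$, whatever $g$ may be.

## 4. Proofs

We prove (3.3) and (3.4) together, in four steps. Write $h=h_0$, and take $n\ge2$ so large that $n^{-1}\le h\le1$. Note that $h^r$ is a constant multiple of $(nh)^{-1/2}$. Let $p$ be a fixed positive even integer, and put $\|Z\|_p=(E|Z|^p)^{1/p}$. The letter $C$ denotes constants depending only on $p,r,K,f$ and $B_0,\dots,B_4$.

**Step (i). Notation.** Let $J\subseteq I$ be an interval and $g:I\to[B_2,B_3]$ a Borel function. Suppressing dependence on $J$, put
$$w_g(x,y)=1_J(x)\{K_{hg(x)}(x-y)-f(x)\},$$
$$H_{1,g}(y,z)=w_g(y,z)-E\,w_g(X,z),\qquad H_{2,g}(y,z)=\int w_g(x,y)\,w_g(x,z)\,dx,$$
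and define
$$S_1(J,g)=\frac2{n(n-1)}\sum_{i\ne j}H_{1,g}(X_i,X_j),$$
$$S_2(J,g)=\frac1{n^2}\sum_{i,j}\{H_{2,g}(X_i,X_j)-E\,H_{2,g}(X_i,X_j)\}.$$
In both sums every term has mean zero. Both sums are *additive*: if $J$ is the disjoint union of intervals $J_1$ and $J_2$, then $S_m(J,g)=S_m(J_1,g)+S_m(J_2,g)$.

Take $J=I$. Then $n^{-1}\sum_jw_g(\cdot,X_j)=1_I(\hat f_g-f)$, and so
$$S_1(I,g)=\Big\{\int\hat f_g^2-\mathrm{CV}(g)\Big\}-\frac2n\sum_i1_I(X_i)f(X_i)-2\int_I(\hat f_g-f)f,$$
while $S_2(I,g)$ is $\int_I(\hat f_g-f)^2$ minus its mean. Since $\hat f_g$ vanishes outside $I$, it follows that
$$S_1(I,g)=\mathrm{ISE}(g)-\mathrm{CV}(g)-T,\qquad S_2(I,g)=\mathrm{ISE}(g)-\mathrm{MISE}(g).\tag{4.1}$$

**Step (ii). Bound to a double sum.** Say that a Borel function $H$ has *size* $d$ if, for all $y$ and $z$,
$$\begin{gathered}|H(y,z)|\le d/h,\qquad E|H(y,X)|+E|H(X,z)|\le d,\\ |E\,H(y,X)|+|E\,H(X,z)|\le d\,(nh)^{-1/2}.\end{gathered}$$
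Put $\xi_{ij}=H(X_i,X_j)-E\,H(X_i,X_j)$. We claim that if $H$ has size $d$, then for every $A\subseteq\{1,\dots,n\}^2$,
$$\Big\|\sum_{(i,j)\in A}\xi_{ij}\Big\|_p\le C\,d\,nh^{-1/2}.\tag{4.2}$$

We may take $d=1$. For $i\ne j$, let $E'$ denote expectation over either one of $X_i,X_j$, the other being held fixed. Then
$$|\xi_{ij}|\le2/h,\qquad E'|\xi_{ij}|\le2,\qquad|E'\xi_{ij}|\le2(nh)^{-1/2},\tag{4.3}$$
and the first bound also holds for $i=j$.

Expand the $p$'th moment as a sum of terms $E(\xi_{i_1j_1}\cdots\xi_{i_pj_p})$. View each term as a graph whose vertices are the distinct indices and whose $p$ edges are the pairs $(i_m,j_m)$, loops and repeated edges being allowed. Suppose it has $v$ vertices, $c$ connected components and $l$ leaves, a leaf being an index that fills exactly one of the $2p$ positions.

If some component has only one edge, the corresponding factor is centred and independent of the others, so the term vanishes. In every other term no edge joins two leaves, and
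$$c\le p/2,\qquad v-l/2\le p.\tag{4.4}$$
The second inequality holds because $l+2(v-l)\le2p$.

For such a term, choose a spanning tree in each component. The trees have $v-c$ edges in all, among them the $l$ edges at the leaves. First integrate over the variables at the leaves, using the third bound in (4.3). Next take absolute values, and apply the first bound to the $p-v+c$ edges outside the trees. Finally integrate out what remains of the trees, one end vertex at a time, using the second bound. This gives
$$|E(\xi_{i_1j_1}\cdots\xi_{i_pj_p})|\le2^p(nh)^{-l/2}h^{v-c-p}.$$

A given pattern of equalities among the $2p$ indices is shared by at most $n^v$ terms. By (4.4), their absolute values add up to at most
$$2^p(nh)^{v-l/2}h^{-c-p}\le2^p(nh)^ph^{-3p/2}=(2nh^{-1/2})^p.$$
The number of patterns depends only on $p$, and (4.2) follows.

**Step (iii). Bounds to $S_1$ and $S_2$ on one interval.** Let $g,q:I\to[B_2,B_3]$ be Borel functions, and put $\Delta=\sup_J|g-q|^{2/r}$. We first show that if $(a,d)$ is $(w_g,1)$ or $(w_g-w_q,\Delta)$, then for all $x$ and $y$,
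$$\begin{gathered}|a(x,y)|\le Cd/h,\qquad\int|a(t,y)|\,dt\le Cd,\\ E|a(x,X)|\le Cd,\qquad|E\,a(x,X)|\le Cd\,(nh)^{-1/2}.\end{gathered}\tag{4.5}$$

The function $a$ vanishes for $x\notin J$. For $x\in J$,
$$a(x,y)=h^{-1}L_x\{(x-y)/h\}-f(x)\int L_x,$$
where $L_x$ is $K_{g(x)}$ or $K_{g(x)}-K_{q(x)}$, respectively. By (3.1), the functions $K_t$ with $t\in[B_2,B_3]$ are uniformly bounded, vanish outside a fixed interval $[-\rho,\rho]$, and satisfy $|K_s-K_t|\le C|s-t|^{2/r}$. Thus $|L_x|\le Cd\,1_{[-\rho,\rho]}$, and
$$|a(x,y)|\le Cd\,\{h^{-1}1(|x-y|\le\rho h)+f(x)\}.$$
Since $f$ is a bounded density, this gives the first three bounds in (4.5). The moments of $L_x$ of orders $1,\dots,r-1$ vanish, so Taylor's theorem gives the fourth:
$$|E\,a(x,X)|=\Big|\int L_x(u)\{f(x-hu)-f(x)\}\,du\Big|\le Cd\,h^r.$$

Now suppose that $(a,d)$ and $(a',d')$ satisfy (4.5). The function $a(y,z)-E\,a(X,z)$ has size $Cd$. Indeed, $E|a(X,z)|\le Cd$ by the second bound in (4.5), the mean of the function over its first argument is zero, and the remaining requirements follow from the other three bounds. Likewise $\int a(x,y)a'(x,z)\,dx$ has size $Cdd'$: apply the first, third or fourth bound to one factor, and then the second bound to the other.

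Hence $H_{m,g}$ has size $C$ and $H_{m,g}-H_{m,q}$ has size $C\Delta$, for $m=1,2$. In the case $m=2$ we have used the identity
$$(H_{2,g}-H_{2,q})(y,z)=\int(w_g-w_q)(x,y)\,w_g(x,z)\,dx+\int w_q(x,y)\,(w_g-w_q)(x,z)\,dx.$$
Let $S$ denote either $S_1$ or $S_2$, and put $\eta=n^{-1}h^{-1/2}$. By (4.2),
$$\|S(J,g)\|_p\le C\eta,\qquad\|S(J,g)-S(J,q)\|_p\le C\eta\Delta.\tag{4.6}$$
The first condition in the definition of size also shows that, for every sample,
$$|S(J,g)-S(J,q)|\le C\Delta/h.\tag{4.7}$$

**Step (iv). Uniformity in $g$.** For $k\ge0$, let $\mathcal J_k$ be the partition of $I$ into $2^k$ intervals obtained by repeated bisection. Given $J\in\mathcal J_k$, let $x_1,\dots,x_r$ be the points that cut $J$ into $r+1$ equal parts. Sort the functions $g\in G$ into classes according to the integer parts of
$$2^{kr}g(x_1),\ \dots,\ 2^{kr}g(x_r).$$
There are at most $C2^{kr^2}$ classes. Fix one member of each, and write $g_J$ for the chosen member of the class containing $g$.

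At each $x_m$ we have $|g-g_J|\le2^{-kr}$. The Lagrange polynomial interpolating $g-g_J$ at these points is therefore bounded on $J$ by $C2^{-kr}$; by rescaling, the constant does not depend on $J$. The interpolation remainder is at most $2B_4|J|^r/r!$. Consequently
$$\sup_J|g-g_J|^{2/r}\le C4^{-k}.\tag{4.8}$$
For $k\ge1$, let $J'\in\mathcal J_{k-1}$ be the interval containing $J$. Applying (4.8) to both $J$ and $J'$ gives $\sup_J|g_J-g_{J'}|^{2/r}\le C4^{-k}$.

Define
$$M_0=\max_{g\in G}|S(I,g_I)|,\qquad M_k=\max_{J\in\mathcal J_k,\ g\in G}|S(J,g_J)-S(J,g_{J'})|\quad(k\ge1).$$
The triple $(J,g_J,g_{J'})$ takes at most $C2^{k(2r^2+1)}$ values. Bounding the $p$'th power of a maximum by the sum of the $p$'th powers, we deduce from (4.6) that
$$\|M_k\|_p\le C\eta\,4^{-k}\,2^{k(2r^2+1)/p},\qquad k\ge0.\tag{4.9}$$

Fix $n$, the sample and $g\in G$, and put $R_k=\sum_{J\in\mathcal J_k}S(J,g_J)$. By additivity, (4.7) and (4.8),
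$$|R_k-S(I,g)|\le C\,2^k4^{-k}/h\to0\qquad\text{as }k\to\infty.$$
Additivity also gives $R_{k-1}=\sum_{J\in\mathcal J_k}S(J,g_{J'})$, whence $|R_k-R_{k-1}|\le2^kM_k$. Since $|R_0|\le M_0$, telescoping yields
$$\sup_{g\in G}|S(I,g)|\le Z_n,\qquad\text{where }Z_n=\sum_{k\ge0}2^kM_k.$$

Given $\epsilon>0$, choose the even integer $p$ larger than both $2r^2+1$ and $1/\epsilon$. By (4.9) and Minkowski's inequality,
$$\|Z_n\|_p\le C\eta\sum_{k\ge0}2^{-k\{1-(2r^2+1)/p\}}\le C\eta.$$
Markov's inequality gives $P(Z_n>n^\epsilon\eta)\le Cn^{-\epsilon p}$, which is summable in $n$. By the Borel–Cantelli lemma, almost surely $Z_n\le n^\epsilon\eta$ for all large $n$. In view of (4.1), the choices $S=S_1$ and $S=S_2$ give (3.3) and (3.4). ∎
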